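# THE SOLUTION PATHS OF STOCHASTIC PROGRAMS WITH RECOURSE UNDER LINEAR PERTURBATION OF THE RANDOM VECTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The random right-hand side of a convex stochastic program with complete linear recourse is moved along a line segment in $L^1$. Assuming uniformly bounded marginal densities and uniformly strongly convex expected recourse, we prove that the optimal tender is absolutely continuous with square integrable derivative. Nothing more can be asserted: every such curve is the solution path of a program satisfying these assumptions. If the segment is replaced by a curve of class $C^{1,\gamma}$ for all $\gamma<1$, the solution can be nowhere differentiable.

## 1. INTRODUCTION

Let $\xi,\eta$ be summable random vectors in $\mathbb R^m$ and put $\xi_\lambda=\xi+\lambda\eta$ for $0\le\lambda\le1$. Our subject is the family of programs

$$P(\lambda):\qquad \text{minimize } Z(x,\lambda)=cx+\Psi(Tx,\lambda)\ \text{ over } x\in S,$$

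where $S\subset\mathbb R^n$ is convex and

$$\Psi(\chi,\lambda)=E\,Q(\xi_\lambda-\chi),\qquad Q(t)=\inf\{qy\mid Wy=t,\ y\ge0\}.\tag{1.1}$$

The recourse is complete and $Q$ is finite. By duality $Q(t)=\max_{\pi\in\Pi}\pi\cdot t$, where $\Pi$ is the vertex set of the polytope $\{\pi\mid W^T\pi\le q\}$. We exclude the trivial case of a single vertex, and write $\mathcal E$ for the finite set of unit vectors $(\pi'-\pi)/|\pi'-\pi|$ with $\pi\ne\pi'$ in $\Pi$.

Suppose that each $P(\lambda)$ has an optimal solution $x(\lambda)$, and call $\chi(\lambda)=Tx(\lambda)$ the *optimal tender*. We make two assumptions.

**(A1)** For all $\lambda$ and all $e\in\mathcal E$, the variable $e\cdot\xi_\lambda$ has a density bounded by a constant $B$.

**(A2)** There are $\kappa>0$ and a convex set $V$ containing every $\chi(\lambda)$ such that $\Psi(\cdot,\lambda)-\frac\kappa2|\cdot|^2$ is convex on $V$ for all $\lambda$.

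Our aim is to determine exactly which curves $\chi(\cdot)$ can occur. The answer is the Sobolev space $H^1$ of absolutely continuous curves on $[0,1]$ with square integrable derivative. We count the changes of the optimal dual vertex (Section 2) and prove a geometric inequality (Section 3). Together they give
$$\int_0^1|\chi'(\lambda)|^2\,d\lambda\le C\,E|\eta|$$
under (A1) and (A2) (Section 4). Conversely, for any recourse whose dual polytope has interior points, we realize every $H^1$ curve as a solution path (Section 5). Section 6 shows that the estimate fails along curved perturbations.

Wang [1] treats perturbations of the random vector in $L^1$. In his Theorem 2.11 he deduces Lipschitz continuity of $\nabla_xZ$ in $x$ from bounds on the one-dimensional marginal densities, and (A1) is a uniform version of that condition in finitely many directions. His results on differentiable and Lipschitz solutions [1, 5.1 and 5.6] assume regularity of $\nabla_xZ$ in $(x,\lambda)$ jointly. We find what remains true along segments without that assumption.

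The closest earlier estimate is that of Römisch and Schultz [2]. Under strong convexity, for which [2, 3] give sufficient conditions, optimal tenders are Hölder continuous of order $1/2$ in the Wasserstein metric. Such a bound allows nowhere differentiable paths of infinite length. The Lipschitz and differentiability theorems of [4, 5, 6] concern perturbations of the expected recourse function and its gradient, and along a segment this gradient need not be Lipschitz in $\lambda$. For $m=1$ our problem includes the dependence of a quantile of $\xi+\lambda\eta$ on $\lambda$, whose differentiability is known under continuity conditions on conditional densities [7]. The $H^1$ characterization appears to be new even in that case.

## 2. CHANGES OF THE OPTIMAL DUAL VERTEX

In this section (A1) and (A2) hold, and $C$ denotes constants depending only on $\Pi$, $B$ and $\kappa$. Let $\pi(t)$ be a vertex maximizing $\pi\cdot t$. By (A1), for fixed $\chi$ and $\lambda$ the vertex $\pi(\xi_\lambda-\chi)$ is almost surely unique. Hence $\Psi(\cdot,\lambda)$ is differentiable, with $\nabla\Psi(\chi,\lambda)=-E\,\pi(\xi_\lambda-\chi)$. Put
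$$t_\lambda=\xi_\lambda-\chi(\lambda),\qquad \pi_\lambda=\pi(t_\lambda),\qquad p(\lambda)=E\,\pi_\lambda .$$
Optimality of $x(a)$ gives

$$(c-T^Tp(a))\cdot(x(b)-x(a))\ge0\qquad\text{for all }a,b\in[0,1].\tag{2.1}$$

We first recall the estimate of [2] in the form needed here.

**2.2 Lemma.** $|\chi(b)-\chi(a)|^2\le C\,|b-a|\,E|\eta|$.

*Proof.* By (2.1) and (A2),
$$\tfrac\kappa2|\chi(b)-\chi(a)|^2\le Z(x(b),a)-Z(x(a),a).$$
Replacing the second argument $a$ by $b$ makes the right side nonpositive. It changes that side by at most $C|b-a|E|\eta|$, since $Q$ is Lipschitz. □

A *dyadic interval* is an interval $[i2^{-k},(i+1)2^{-k}]\subset[0,1]$. The next result says that a scenario changes its dual vertex only finitely often. The monotone quantity in its proof is in the spirit of Lovász's count of halving lines [8].

**2.3 Proposition.** *Almost surely, $[0,1]$ is divided by finitely many breakpoints into closed intervals $K$, called runs, on each of which one vertex $\pi_K$ is optimal for all $t_\lambda$. There is a function $f\ge0$ with $\int f^2\le CE|\eta|$ such that the expected number of breakpoints interior to any dyadic interval $I$ is at most $\int_If$. Moreover $p\in H^1$ and $\int|p'|^2\le CE|\eta|$.*

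*Proof.* Put $\nu(\lambda)=E[\pi_\lambda\cdot\eta]$. For $a<b$ let $X=(\pi_b-\pi_a)\cdot(t_b-t_a)\ge0$. Adding (2.1) to the same inequality with $a,b$ exchanged gives $(p(b)-p(a))\cdot(\chi(b)-\chi(a))\ge0$. Thus
$$EX\le(b-a)(\nu(b)-\nu(a)).$$

Let $A$ be the event $\pi_a\ne\pi_b$. Since $(\pi_b-\pi_a)\cdot t_b\ge0\ge(\pi_b-\pi_a)\cdot t_a$, on $A$ we have $X\ge C^{-1}\min_{e\in\mathcal E}|e\cdot t_a|$. By (A1), this minimum is below $P(A)/(4B|\mathcal E|)$ with probability at most $P(A)/2$. Consequently

$$P(\pi_a\ne\pi_b)^2\le C(b-a)(\nu(b)-\nu(a)).\tag{2.4}$$

In particular $\nu$ is nondecreasing, and clearly $\nu(1)-\nu(0)\le CE|\eta|$. The sum of $|p(b)-p(a)|^2/(b-a)$ over the intervals of any partition is therefore at most $CE|\eta|$. By F. Riesz's criterion this proves the assertion about $p$.

For a dyadic $I=[a,b]$, count the dyadic subintervals of length $2^{-k}$ whose endpoints have different optimal vertices. This count increases with $k$ to a limit $n(I)$. By (2.4) and the Cauchy–Schwarz inequality,
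$$(E\,n(I))^2\le C|I|(\nu(b)-\nu(a)).$$
Since $n(I)$ is additive, the step functions with values $E\,n(I)/|I|$ form a dyadic martingale whose squared $L^2$ norms are at most $CE|\eta|$. Its limit $f$ satisfies $\int_If=E\,n(I)$.

Almost surely $n([0,1])<\infty$ and $\pi_\lambda$ is unique at every dyadic rational. The dyadic rationals then fall into finitely many consecutive blocks on which $\pi_\lambda$ is constant. By Lemma 2.2, $t_\lambda$ is continuous in $\lambda$. So no block is a single point, and the vertex of a block remains optimal on its closure. These closures are the runs, and at most $n(I)$ breakpoints are interior to $I$. □

## 3. AN INEQUALITY FOR SEGMENTS LYING ABOVE A GRAPH

We shall see that every bend of the curve $\chi$ forces some runs to end nearby. The difficulty is that one breakpoint may account for bends at many scales. This section shows that the bends can nevertheless be summed. Measuring them by squared deviations from chords follows Jones [9], and the grouping into generations is a stopping argument of the kind used in [10].

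For a function $u$ and a dyadic interval $I$, let $u_I$ be the affine function that agrees with $u$ at the endpoints of $I$.

**3.1 Lemma.** *Let $Y$ be continuous and monotone on a dyadic interval $R$. Call a dyadic $I\subset R$ tame if the slope of $Y_I$ is at most $4$ in absolute value. If $R$ is tame, then, with an absolute constant $C$,*
$$\sum_{I\text{ tame}}|I|^{-3}\Big(\int_I|Y-Y_I|\Big)^2\le C|R| .$$

*Proof.* We may take $Y$ nondecreasing. Let $v_J\ge0$ be the slope of $Y_J$, and let $v_J\pm\gamma_J$ be the corresponding slopes on the halves of $J$. Put $X_J=|J|\gamma_J^2/(1+v_J)^2$. Then
$$X_J\le|J|\big[2\log(1+v_J)-\log(1+v_J+\gamma_J)-\log(1+v_J-\gamma_J)\big].$$
The right sides telescope, so $\sum_{J\subset R}X_J\le2|R|\log5$.

Let $I$ be tame, and let $X_k(I)$ be the sum of $X_J$ over the $J\subset I$ of length $2^{-k}|I|$. For these $J$ we have $\sum|J|(1+v_J)\le5|I|$, and hence $1+v_J\le5\cdot2^k$. By Cauchy–Schwarz,
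$$\sum|\gamma_J||J|\le5\big(2^k|I|X_k(I)\big)^{1/2}.$$
Successive dyadic interpolation writes $Y-Y_I$ as a sum of tent functions, one on each dyadic $J\subset I$, with $L^1$ norms $|\gamma_J||J|^2/4$. Therefore
$$\int_I|Y-Y_I|\le\tfrac54|I|^{3/2}\sum_k2^{-k/2}X_k(I)^{1/2}.$$
The term of $I$ in the statement is thus at most $C\sum_k2^{-k/2}X_k(I)$. Now sum over $I$, using $\sum_IX_k(I)\le\sum_JX_J$. □

**3.2 Definition.** *A segment above $u$ is a pair $(K,\ell)$, where $K\subset[0,1]$ is a closed interval and $\ell$ is an affine function with $\ell\ge u$ on $K$. Its length below the chord of $I$ is*
$$L_I=\big|\{\lambda\in K\cap I\mid\ell(\lambda)<u_I(\lambda)\}\big|.$$

If $K\supset I$, then $\ell\ge u_I$ on $I$. So $L_I>0$ implies that $K$ has an endpoint interior to $I$.

**3.3 Theorem.** *Let $u:[0,1]\to\mathbb R$ be continuous, let $0\le f\in L^2$, and let $\mu$ be a finite measure on the segments above $u$. Assume*

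*(a) $\mu\{\lambda\in\operatorname{int}K,\ \ell(\lambda)\in A\}\le B|A|$ for every $\lambda$ and every interval $A$;*

*(b) $\mu\{K\text{ has an endpoint interior to }I\}\le\int_If$ for every dyadic $I$;*

*(c) the numbers $\delta_I$ satisfy $\delta_I\ge\max_I|u-u_I|$, and $\delta_J\le2\delta_I$ whenever $J\subset I$.*

*For $0<\theta\le1$, let $\mathcal F$ be the family of dyadic $I$ with $\int L_I\,d\mu\ge\theta\delta_I|I|>0$. Then*
$$\sum_{I\in\mathcal F}\frac{\delta_I^2}{|I|}\le C(\theta,B)\int_0^1f^2 .$$

*Proof.* There are five steps.

**i) Sorting the intervals.** Fix $I\in\mathcal F$. Let $\varepsilon_I=\delta_I/|I|$, let $v_I$ be the slope of $u_I$, and let $\bar f>0$ be the mean of $f$ on $I$. For a segment of slope $s$ put $\alpha=\max(\varepsilon_I,|s-v_I|)$. On the set defining $L_I$ we have $0<u_I-\ell\le\delta_I$, so $L_I\le\delta_I/\alpha$.

Let $\sigma$ be the least number of the form $2^i$, $i\in\mathbb Z$, with $\sigma\ge2\bar f/\theta$. By (b), segments with $\alpha>\sigma$ contribute at most $\theta\delta_I|I|/2$ to $\int L_I\,d\mu$. Divide the others into classes indexed by integers $j\ge0$ and $k$, through the conditions
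$$D=2^{-j}\sigma,\qquad D/2<\alpha\le D,\qquad kD\le s<(k+1)D .$$
At most three values of $k$ occur for each $j$, and $\sum_j2^{-j/4}<7$. Hence some class contributes at least $\theta2^{-j/4}\delta_I|I|/42$. Choose such a class, and call $(\sigma,j,k)$ the *type* of $I$. Put $w_I=DL_I/(2\delta_I)$ on this class and $w_I=0$ elsewhere. With $\rho=\theta2^{-j/4}/84$ we have

$$w_I\le1,\qquad\int w_I\,d\mu\ge\rho D|I|,\qquad\varepsilon_I\le D,\qquad|v_I-kD|\le2D.\tag{3.4}$$

Let $\Gamma=\Gamma(\sigma,j,k)$ be the set of segments that have slope in $[kD,(k+1)D)$ and an endpoint interior to an interval of this type. In steps ii)–iv) we prove

$$\sum_{I\text{ of type }(\sigma,j,k)}\delta_I^2/|I|\le C(B)\,\rho^{-3}D\,\mu(\Gamma).\tag{3.5}$$

Subtract $kD\lambda$ from $u$ and from every $\ell$, and then divide $u$, $\ell$, $\delta_I$ and $\mu$ by $D$. This preserves (a), (c) and the weights $w_I$. It reduces (3.4) and (3.5) to the case $D=1$, $k=0$, in which the segments of $\Gamma$ have slopes in $[0,1)$.

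**ii) Generations.** Let $\mathcal H$ be a finite family of intervals of the given type, and put $\Sigma=\sum_{I\in\mathcal H}\varepsilon_I^2|I|$. For a number $N\ge2$ to be chosen, define the *generation* of $I\in\mathcal H$ as the integer part of
$$N^{-1}\sum_{J\in\mathcal H,\ J\supsetneq I}\varepsilon_J^2 .$$
The *root* $R(I)$ is the largest member of $\mathcal H$ that contains $I$ and has the same generation. Since every $\varepsilon_J\le1$, we have the following two facts.

(3.6) In a nested family of members of one generation, $\sum\varepsilon_J^2\le N+1$.

(3.7) The members of generation $i$ containing a given root of generation $i+1$ satisfy $\sum\varepsilon_J^2\ge N-1$.

Roots of one generation have disjoint interiors. By (3.7), the roots of positive generation have total length at most $\Sigma/(N-1)$. By (3.4), the roots of generation zero have total length at most $2\mu(\Gamma)/\rho$, because a segment has two endpoints. Thus

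$$\sum_{\text{roots}}|R|\le\frac{\Sigma}{N-1}+\frac{2\mu(\Gamma)}\rho.\tag{3.8}$$

If $w_I>0$ for a segment, then $K$ contains the left endpoint of $R(I)$, or contains its right endpoint, or lies in $R(I)$. One of these three groups contributes at least $\rho|I|/3$ to $\int w_I\,d\mu$. Accordingly call $I$ *left*, *right* or *inner*.

**iii) Left and right intervals.** Fix a root $R=[a,b]$, and put $Y(\lambda)=\max_{[a,\lambda]}u$. Let $I$ be a left interval with root $R$. For a segment of $\Gamma$ with $a\in K$, the function $\ell$ is nondecreasing, so $\ell\ge Y$ on $K\cap R$. Also $u_I\le Y_I$ on $I$. Hence $Y\le\ell<Y_I$ on the set defining $L_I$. By (a) and Fubini's theorem,
$$\tfrac23\rho\,\delta_I|I|\le B\int_I|Y-Y_I| .$$
On any member $J\subset R$ of $\mathcal H$, including $R$ itself, $Y$ increases by at most $|v_J||J|+\delta_J\le3|J|$. Lemma 3.1 therefore bounds the sum of $\delta_I^2/|I|$ over the left intervals with root $R$ by $CB^2\rho^{-2}|R|$.

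For right intervals subtract $\lambda$ from $u$ and from each $\ell$, so that the segments decrease, and take the running maximum from $b$ leftwards. Its variation on a member $J\subset R$ of $\mathcal H$ is at most $4|J|$, and the same argument applies. So left and right intervals together contribute at most $C_1\rho^{-2}\sum_{\text{roots}}|R|$ to $\Sigma$, where $C_1$ depends only on $B$.

**iv) Inner intervals.** Their contribution to $\Sigma$ is at most

$$\frac3\rho\int_\Gamma\ \sum_{I\in\mathcal H:\ K\subset R(I)}\varepsilon_I^2\,w_I\ d\mu.\tag{3.9}$$

Fix a segment and one endpoint of $K$. The members of $\mathcal H$ having this endpoint in their interior are nested. Let $R_0\supsetneq R_1\supsetneq\cdots$ be their roots, indexed by generation. If no root contains $K$, these members contribute nothing. Otherwise let $R_r$ be the last root containing $K$. Only generations $i\le r$ then contribute.

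Let $I$ be one of these members, of generation $i\le r-2$. The members $J$ of generation $i+1$ containing $R_{i+2}$ lie in $I$, and have distinct dyadic lengths of at least $2|R_{i+2}|$. By (3.7) and (c),
$$1\le\sum_J\varepsilon_J^2\le\tfrac43\,\delta_I^2\,|R_{i+2}|^{-2}.$$
Thus $2\delta_I\ge|R_{i+2}|\ge2^{r-i-2}|K|$, and so $w_I\le|K|/(2\delta_I)\le2^{i+2-r}$. In generations $r-1$ and $r$ we use $w_I\le1$. By (3.6), this endpoint contributes at most $4(N+1)$ to the integrand. Hence (3.9) is at most $24(N+1)\mu(\Gamma)/\rho$.

Together with step iii) and (3.8), this gives
$$\Sigma\le\frac{C_1}{\rho^2}\Big(\frac{\Sigma}{N-1}+\frac{2\mu(\Gamma)}\rho\Big)+\frac{24(N+1)}\rho\,\mu(\Gamma).$$
Choose $N=2+2C_1\rho^{-2}$ and absorb the term in $\Sigma$ on the left. Since $\mathcal H$ was an arbitrary finite family, (3.5) follows.

**v) Summing over types.** Return to the original scale, and let $Mf$ be the dyadic maximal function of $f$. An interval of type $(\sigma,j,k)$ has $\bar f>\theta\sigma/4$. For fixed $\sigma$ and $j$ the sets $\Gamma(\sigma,j,k)$ are disjoint. Applying (b) to the maximal dyadic intervals with $\bar f>\theta\sigma/4$ gives
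$$\sum_k\mu(\Gamma(\sigma,j,k))\le\int_{\{Mf>\theta\sigma/4\}}f .$$
Now $\rho^{-3}D=C(\theta)2^{-j/4}\sigma$ is summable in $j$. So (3.5) and the inequality $\|Mf\|_2\le2\|f\|_2$ yield
$$\sum_{I\in\mathcal F}\frac{\delta_I^2}{|I|}\le C\sum_\sigma\sigma\int_{\{Mf>\theta\sigma/4\}}f\le C\int f\,Mf\le C\int f^2.\qquad\square$$

## 4. ABSOLUTE CONTINUITY OF OPTIMAL SOLUTIONS AND LAGRANGE MULTIPLIERS

We now apply Theorem 3.3 to the runs of Proposition 2.3.

**4.1 Theorem.** *Under (A1) and (A2), the optimal tender $\chi$ and the expected dual vector $p$ belong to $H^1$, and*
$$\int_0^1\big(|\chi'(\lambda)|^2+|p'(\lambda)|^2\big)\,d\lambda\le C\,E|\eta| ,$$
*where $C$ depends only on $\Pi$, $B$ and $\kappa$. In particular both are differentiable almost everywhere.*

*Proof.* Only $\chi$ remains to be treated. Put $\delta_I=\max_I|\chi-\chi_I|$. For $J\subset I$, the function $\chi-\chi_J$ is the difference between $\chi-\chi_I$ and its chord on $J$, so $\delta_J\le2\delta_I$. We show that

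$$\sum_{I\text{ dyadic}}\delta_I^2/|I|\le CE|\eta|.\tag{4.2}$$

**i) Reduction to regular intervals.** Call $I$ *regular* if $\delta_J\le\delta_I/4$ for each of its 32 dyadic subintervals $J$ of length $|I|/32$. If $I$ is not regular, then $\delta_I>0$ and one such $J$ has $\delta_J^2/|J|>2\delta_I^2/|I|$. These ratios are bounded by Lemma 2.2, so repeating this step leads to a regular interval. A given regular interval is reached in exactly $k$ steps from at most one $I$. Hence the sum in (4.2) is at most twice the sum over regular intervals.

Let $I$ be regular, and let $h$ be the piecewise linear interpolant of $\chi-\chi_I$ on the 32 subintervals. It differs from $\chi-\chi_I$ by at most $\delta_I/4$, so $\max|h|\ge3\delta_I/4$. Its Lipschitz constant is at most $64\delta_I/|I|$. Thus $|\chi-\chi_I|\ge\delta_I/4$ on an interval of length $|I|/256$, and

$$\int_I|\chi-\chi_I|\ge2^{-10}\delta_I|I|.\tag{4.3}$$

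**ii) The segments.** Fix $e\in\mathcal E$, and put $u^e=-e\cdot\chi$ and $\ell(\lambda)=-e\cdot\xi_\lambda$. Consider the runs $K$ for which $e$ is a positive multiple of $\pi'-\pi_K$ for some $\pi'\in\Pi$. On such a run $u^e-\ell=e\cdot t_\lambda\le0$, so $(K,\ell)$ is a segment above $u^e$. Let $\mu_e$ assign to a set of segments the expected number of these pairs that belong to it.

The measure $\mu_e$ is finite. Condition (a) of Theorem 3.3 follows from (A1), since the runs have disjoint interiors. Condition (b) holds with $2f$, by Proposition 2.3. Our numbers $\delta_I$ satisfy (c).

**iii) Use of strong convexity.** Fix $\lambda\in I$ and put $\pi'=\pi(\xi_\lambda-\chi_I(\lambda))$. Since $\chi_I(\lambda)\in V$, (A2) gives
$$\kappa|\chi_I(\lambda)-\chi(\lambda)|\le|\nabla\Psi(\chi_I(\lambda),\lambda)-\nabla\Psi(\chi(\lambda),\lambda)|\le C\,P(\pi'\ne\pi_\lambda).$$
Almost surely both maximizers are unique, and then $\pi_\lambda=\pi_K$ for the run $K$ containing $\lambda$. If $\pi'\ne\pi_K$, the unit vector $e$ in the direction $\pi'-\pi_K$ satisfies $e\cdot(\xi_\lambda-\chi_I(\lambda))>0$. This says that $\ell(\lambda)<u^e_I(\lambda)$. Integrating over $\lambda\in I$, we obtain
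$$\int_I|\chi-\chi_I|\le C\sum_{e\in\mathcal E}\int L_I\,d\mu_e .$$
By (4.3), every regular $I$ with $\delta_I>0$ belongs, for some $e$, to the family $\mathcal F$ of Theorem 3.3, with $\theta$ depending only on $\Pi$ and $\kappa$. That theorem and Proposition 2.3 now prove (4.2).

**iv) Conclusion.** Let $\chi^k$ be the piecewise linear interpolant of $\chi$ with mesh $2^{-k}$. Bisecting an interval $I$ increases the integral of the squared derivative by at most $4\delta_I^2/|I|$. By Lemma 2.2 and (4.2),
$$\int|(\chi^k)'|^2\le|\chi(1)-\chi(0)|^2+4\sum_I\delta_I^2/|I|\le CE|\eta| .$$
Since $\chi^k\to\chi$ uniformly, weak compactness gives $\chi\in H^1$ with the same bound. □

**4.4 Corollary.** *Assume in addition that $T$ is injective, that $S$ is described by finitely many convex $C^2$ inequalities and affine equations, and that the gradients of the active constraints are linearly independent at every $x(\lambda)$. Then $x(\cdot)$ and the Lagrange multipliers belong to $H^1$.*

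*Proof.* We have $x=(T^TT)^{-1}T^T\chi\in H^1$. Near a given $\lambda_0$, only constraints active at $x(\lambda_0)$ can be active. The matrix $G$ whose columns are their gradients at $x(\lambda)$ has full column rank there. Their multipliers equal $(G^TG)^{-1}G^T(T^Tp-c)$, which is a $C^1$ function of $(x,p)$, and the other multipliers vanish. Finitely many such neighborhoods cover $[0,1]$. □

## 5. PROGRAMS WITH A PRESCRIBED SOLUTION PATH

Throughout this section $\Pi$ is not contained in a hyperplane. Equivalently, $Q(t)+Q(-t)>0$ for $t\ne0$.

The construction starts from a normal distribution that does not depend on $\lambda$. We add scenarios that move so fast that each changes its dual vertex only once. Their weights can then be chosen to produce any required gradient.

**5.1 Proposition.** *Let $x,z\in H^1$ be curves in $\mathbb R^m$. There are summable $\xi,\eta$, a vector $c$ and a number $N\ge1$ such that (A1) holds, $\Psi(\cdot,\lambda)$ is strongly convex on each ball uniformly in $\lambda$, and*

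$$-\nabla\Psi(x(\lambda),\lambda)=c+z(\lambda)/N\qquad\text{for all }\lambda\in[0,1].\tag{5.2}$$

*Proof.* **i) Choice of directions.** Call $t$ *generic* if $e\cdot t\ne0$ for all $e\in\mathcal E$. Then $\pi(t)$ is unique and depends only on the signs of these numbers. The vectors $\pi(t)-\pi(-t)$ with generic $t$ span $\mathbb R^m$. Indeed, if all were orthogonal to some $a\ne0$, letting $t\to a$ in
$$Q(t)+Q(-t)=(\pi(t)-\pi(-t))\cdot t$$
would give $Q(a)+Q(-a)=0$. Choose generic $b_1,\dots,b_m$ for which the vectors $d_i=\pi(b_i)-\pi(-b_i)$ form a basis. Scale the $b_i$ so that $|e\cdot b_i|\ge2$ for all $e$ and $i$.

**ii) The distribution.** Let $\zeta$ be standard normal and put $\Psi_0(\chi)=EQ(\zeta-\chi)$. This function is smooth. Its second derivative in a direction $a\ne0$ is the integral of a normal density against the nonzero nonnegative measure $\partial_a^2Q$, and is therefore positive. So $\Psi_0$ is strongly convex on each ball. Define $a_i\in L^2[0,1]$ by

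$$\sum_ia_i(\lambda)\,d_i=\frac d{d\lambda}\big[z(\lambda)+\nabla\Psi_0(x(\lambda))\big],\tag{5.3}$$

and put
$$F=|x'|+\sum_i|a_i|,\qquad G(\tau)=1+\sup_{\lambda\ne\tau}\frac1{\lambda-\tau}\int_\tau^\lambda F,\qquad N=1+\sum_i\int_0^1|a_i| .$$
By the Hardy–Littlewood maximal theorem, $G\in L^2$.

With probability $1/N$ let $\xi_\lambda=\zeta$ for all $\lambda$. Distribute the remaining probability over triples $(i,\tau,r)\in\{1,\dots,m\}\times[0,1]\times[1,2]$ with density $|a_i(\tau)|/N$. For such a triple let
$$\xi_\lambda=x(\tau)+r\,G(\tau)\,(\lambda-\tau)\,\operatorname{sgn}(a_i(\tau))\,b_i .$$
This has the form $\xi+\lambda\eta$. Both vectors are summable, because $\int FG<\infty$. Since $\Psi(\cdot,\lambda)-\Psi_0/N$ is convex, the assertion about strong convexity holds.

**iii) The marginals.** Fix $\lambda$, and put $H(\tau)=G(\tau)|\lambda-\tau|$ for $\tau\ne\lambda$. Then
$$H(\tau)\ge\Big|\int_\tau^\lambda F\Big|\ge|x(\tau)-x(\lambda)|.$$
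So $\xi_\lambda-x(\lambda)$ lies within distance $H$ of $\pm rHb_i$, where the sign is that of $a_i(\tau)(\lambda-\tau)$. For each $e\in\mathcal E$, the number $e\cdot(\xi_\lambda-x(\lambda))$ therefore has the sign of $\pm e\cdot b_i$. Its modulus lies between $H$ and $C_2H$, where $C_2=1+2\max|b_i|$.

Given $(i,\tau)$, this number is uniformly distributed on an interval of length at least $2H$. The triples thus contribute to its density, at a point of modulus $y>0$, at most
$$\int_{\{y/C_2\le H\le y\}}\frac{F}{2H}\,d\tau\le\frac{C_2}{2y}\int_{\{H\le y\}}F\,d\tau\le C_2 .$$
The last step uses $H(\tau)\ge|\int_\tau^\lambda F|$ on each side of $\lambda$. The normal part contributes less than $1$. This proves (A1).

**iv) The gradient.** By step iii), the optimal vertex for a triple is $\pi(\pm b_i)$. It changes only when $\lambda$ passes $\tau$, and it then jumps by $\operatorname{sgn}(a_i(\tau))\,d_i$. Hence
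$$-N\nabla\Psi(x(\lambda),\lambda)=-\nabla\Psi_0(x(\lambda))+\sum_i\int_0^\lambda a_i(\tau)\,d_i\,d\tau+\text{const}.$$
By (5.3) the right side is $z(\lambda)$ plus a constant vector, which we call $Nc$. □

**5.4 Theorem.** *Fix $W$ and $q$ with $\Pi$ not contained in a hyperplane, let $T$ be the identity, and let $y\in H^1$ be any curve in $\mathbb R^m$. Each of the following can be achieved by a choice of $c$ and of summable $\xi,\eta$ satisfying (A1) and (A2).*

*(i) For $S=\mathbb R^m$ and every $\lambda$, the unique optimal solution of $P(\lambda)$ is $y(\lambda)$.*

*(ii) For the constraints $x_1=\dots=x_m=0$ and every $\lambda$, the multiplier vector of $P(\lambda)$ is $y(\lambda)/N$, with a constant $N\ge1$.*

*Proof.* For (i) take $x=y$ and $z=0$ in Proposition 5.1. Then (5.2) says that the gradient of the strictly convex function $Z(\cdot,\lambda)$ vanishes at $y(\lambda)$. For (ii) take $x=0$ and $z=y$. The multiplier vector is $-\nabla_xZ(0,\lambda)=y(\lambda)/N$. □

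Theorems 4.1 and 5.4 together identify the possible paths as exactly $H^1$. For simple recourse the examples can meet the hypothesis of [1, Theorem 2.11] in every direction.

**5.5 Corollary.** *Let $Q(t)=\sum|t_i|$. In Theorem 5.4(i) one can require a common bound for the densities of $a\cdot\xi_\lambda$ over all $\lambda$ and all unit vectors $a$. There is such a program whose solution is not Hölder continuous of any order above $1/2$ on any subinterval.*

*Proof.* Apply the case $m=1$ to each coordinate, using independent random variables. A unit vector $a$ has a coordinate of modulus at least $m^{-1/2}$, so $a\cdot\xi_\lambda$ has density at most $B\sqrt m$.

For the last assertion let $h(s)=\sqrt s/\log(9/s)$ for $0<s\le1$, and $h(s)=0$ for $s\le0$. This function is nondecreasing and absolutely continuous, and $h'\in L^2$. Give $y$ the first coordinate $\sum_k2^{-k}h(\lambda-\lambda_k)$, where the $\lambda_k$ are dense in $(0,1)$. Its increment from $\lambda_k$ to $\lambda_k+s$ is at least $2^{-k}h(s)$. □

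In this program $\nabla_xZ$ is Lipschitz in $x$, uniformly in $\lambda$. Yet the joint Lipschitz hypothesis of [1, Theorem 5.6] fails at every point of the solution path, since together with (A2) it would make the path locally Lipschitz.

## 6. AN EXAMPLE

The proof of Theorem 4.1 uses the fact that each scenario moves on a straight line. The following example shows that continuous differentiability of $\lambda\mapsto\xi_\lambda$ in $L^1$ cannot replace this.

Consider the minimization of $Z(x,\lambda)=E|\xi_\lambda-x|$ over $x\in\mathbb R$. Let
$$\Phi(y)=y(1-y^2)^2\ \text{ for }|y|\le1,\qquad\Phi(y)=0\ \text{ otherwise},\qquad\varphi=\Phi'.$$
Then $\varphi$ is Lipschitz, $\varphi(0)=1$, $|\varphi|\le1$, and $|\varphi'(y)|\le12|y|$ almost everywhere. With $\omega$ uniformly distributed on $[-1,1]$, put
$$\xi_\lambda(\omega)=\omega+\frac1{48}\sum_{j\ge0}2^{-j}\varphi(2^j\omega)\cos(2^j\lambda).$$

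**(1) The assumptions hold.** Since $\sum_j|\varphi'(2^j\omega)|\le24$ almost everywhere, the difference quotients of $\xi_\lambda(\cdot)$ lie in $[1/2,3/2]$. Also $\xi_\lambda(\pm1)=\pm1$. So $\xi_\lambda$ has a density between $1/3$ and $1$ on $[-1,1]$, which gives (A1) and (A2).

**(2) The perturbation is of class $C^{1,\gamma}$ for every $\gamma<1$.** We have $E|\varphi(2^j\omega)|\le2^{-j}$, so the series can be differentiated in $\lambda$ term by term in $L^1$. The derivative has modulus of continuity at most
$$\sum_j2^{-j}\min(2,2^jh)=O(h\log(1/h)).$$

**(3) The solution is nowhere differentiable.** It is the median
$$x(\lambda)=\xi_\lambda(0)=\frac1{48}\sum_{j\ge0}2^{-j}\cos(2^j\lambda).$$
Hardy [11] proved that this Weierstrass function has a finite derivative at no point.

Along a segment, $Z$ is jointly convex in $(x,\lambda)$. The example also shows that this property does not account for Theorem 4.1. Since $\xi_\lambda(\cdot)$ is increasing,
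$$Z(x,\lambda)=\max_{|s|\le1}\Big[sx+\frac{1-s^2}2-\frac1{48}\sum_j4^{-j}\Phi(2^js)\cos(2^j\lambda)\Big].$$
We have $\sum_j|\Phi(2^js)|\le2$, so each bracket becomes convex in $(x,\lambda)$ when $\lambda^2$ is added. Thus $Z+\lambda^2$ is jointly convex, its second derivative in $x$ lies in $[2/3,2]$ almost everywhere on $[-1,1]$, and its minimizer in $x$ is nowhere differentiable.

We leave open whether the $H^1$ conclusion of Theorem 4.1 extends to perturbations of class $C^{1,1}$, and whether it holds for the tender without (A1).
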